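\documentclass[final]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\U}{\mathcal U}
\newcommand{\PP}{\mathcal P}
\newcommand{\RR}{\mathcal R}
\newcommand{\FF}{\mathcal F}
\newcommand{\BSB}{\mathcal S}
\newcommand{\sign}{\operatorname{sgn}}
\newcommand{\qed}{\hfill\raisebox{1.2mm}{\fbox{}}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newtheorem{Problem}{Problem}
\newtheorem{Question}{Question}

\title{\LARGE \bf Optimal Switching Between Many Consensus Protocols:\\ Nice Controls for Three Agents, a Chattering Example for Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the relaxed problem of switching between $r$ linear consensus protocols so as to minimize (or maximize) the quadratic disagreement of $n$ agents at a given final time. Ron, Margaliot and Branicky proved that a ``nice'' optimal control exists when $n=3$ and $r=2$. We extend this to $n=3$ and every $r\geq2$. Some optimal control either is periodic and bang-bang with at most $2r-2$ arcs per period, apart from one inserted constant arc, or has at most $4r-5$ arcs in total. At most one arc is not a bang arc, and it mixes only two protocols. For the minimization problem neither of the two numbers can be lowered, for any $r$. For $r=2$ we obtain a smaller class of controls than the known one. We also show that the restriction on $n$ is necessary: for every $n\geq4$ there are two protocols and an open set of initial states for which every optimal control switches infinitely often.
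\end{abstract}

\section{Introduction}

Agents that try to agree on a common value often have several communication patterns at their disposal. A standard model is
\begin{equation}\label{eq:sw}
\dot x(t)=A_{\sigma(t)}x(t),\quad x(0)=x_0\in\R^n,
\end{equation}
where $\sigma(t)\in\{1,\dots,r\}$ is the \emph{mode} used at time $t$. Each $A_i$ is a \emph{consensus matrix}, that is, its off-diagonal entries are nonnegative and its rows sum to zero.

Ron, Margaliot and Branicky~\cite{RMB} posed the search for the best and the worst switching laws as optimal control problems. Their nice-optimality theorem~\cite[Thm.~4]{RMB} concerns $n=3$ and $r=2$. It provides an optimal control that, apart from a final bang arc, either is bang-bang and periodic after three switches, or is piecewise constant with at most two discontinuities. This leaves two questions.

\begin{Question}\label{q:r}
Is there a nice optimal control for three agents and more than two protocols, and how many arcs does it need?
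\end{Question}
\begin{Question}\label{q:n}
Is there always a nice optimal control for more than three agents?
\end{Question}

The theorem in~\cite{RMB} is deduced from a description, due to Margaliot and Branicky~\cite{MB}, of the reachable set of a planar bilinear system with two modes. Planar systems with many modes have been studied mainly in connection with stability under arbitrary switching. There the extremal trajectories switch on the lines where two of the vector fields are collinear (see~\cite{Boscain} for two modes, and~\cite{SL} and its references for any number of modes). The speed along a trajectory is irrelevant for stability, whereas it matters when the final time is prescribed.

This paper answers both questions. The main contributions are as follows.
(1)~For $n=3$ and any $r\geq2$, the best-case and the worst-case problems each have an optimal control of one of two types: periodic and bang-bang with at most $2r-2$ arcs per period, up to one inserted constant arc; or with at most $4r-5$ arcs. For symmetric matrices the second type suffices. For $r=2$ the final bang arc in~\cite[Thm.~4]{RMB} can be dropped (Thm.~\ref{thm:main}).
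(2)~For the best-case problem both $2r-2$ and $4r-5$ are sharp (Thm.~\ref{thm:sharp}).
(3)~For every $n\geq4$ there are systems for which no optimal control is piecewise constant (Thm.~\ref{thm:chat}).

Besides the collinearity lines, we borrow three ideas. Minimizers of scalar autonomous integrals are known to have monotonicity properties~\cite{Ornelas,CM}, and Lemma~\ref{lem:turn} is a result of this kind. Envelopes of functions that cross at most twice are counted by Davenport--Schinzel sequences~\cite{DS,SA}. The example for $n\geq4$ is an instance of Fuller's phenomenon~\cite{Fuller,ZB}. It is a damped variant of the three-level quantum system of Robin, Boscain, Sigalotti and Sugny~\cite{RBSS}, who treat an integral cost with a prescribed target and a free final time.

The transpose of $M$ is $M'$, and $M>0$ means that $M$ is symmetric and positive-definite. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, $1_n$ for the vector of ones, and $e^1,\dots,e^r$ for the standard basis of $\R^r$.

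\section{Optimal control formulation}

We use the setting of~\cite{RMB}. Fix $T>0$. Let $\Delta$ be the convex hull of $e^1,\dots,e^r$, and let $\U$ be the set of measurable maps $u:[0,T]\to\Delta$. Controls that agree almost everywhere are identified. The relaxed version of~\eqref{eq:sw} is
\begin{equation}\label{eq:bil}
\dot x=\Big(\sum_{i=1}^r u_iA_i\Big)x,\quad x(0)=x_0,\quad u\in\U.
\end{equation}
Disagreement is measured by $V(x):=x'Px$, where $P:=I-\frac1n1_n1_n'$.

\begin{Problem}\label{p:min}
Minimize $V(x(T))$ over $u\in\U$.
\end{Problem}
\begin{Problem}\label{p:max}
Maximize $V(x(T))$ over $u\in\U$.
\end{Problem}

Both problems have solutions by Filippov's theorem (see, e.g.,~\cite{Liberzon}). Put $s:=1$ for Problem~\ref{p:min} and $s:=-1$ for Problem~\ref{p:max}, so that we always minimize $sV(x(T))$.

An \emph{arc} of a piecewise constant control is a maximal interval of constancy. It is a \emph{bang arc} if the value is some $e^i$. A \emph{pair value} is a point of $\Delta$ with at most two nonzero entries.

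\begin{Definition}\label{def:classes}
We use the following classes of controls.
\begin{itemize}
\item $\PP_N$: restrictions to an interval of the functions on $\R$ obtained by periodically repeating a list of at most $N$ bang arcs.
\item $\RR_N$: controls obtained from a member of $\PP_N$ by inserting, at one instant, an interval (possibly empty) with a constant pair value.
\item $\FF_N$: controls with at most $N$ arcs, all of them bang arcs except possibly one, which has a pair value.
\item $\BSB$: controls consisting of a bang arc, an arc with a pair value, and a bang arc, in this order. Any of these may be absent.
\end{itemize}
\end{Definition}

\section{Main results}

\subsection{Dimension reduction}

Let the columns of $Q\in\R^{n\times(n-1)}$ be an orthonormal basis of $1_n^\perp$, so that $P=QQ'$. Consider the system
\begin{equation}\label{eq:z}
\dot z=\Big(\sum_{i=1}^r u_iC_i\Big)z,\quad z\in\R^{n-1}.
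\end{equation}
The first part of the next result is the reduction used in~\cite{RMB}, in orthonormal coordinates. The second part will be used to build examples.

\begin{Proposition}\label{prop:red}
(a)~If $x$ solves~\eqref{eq:bil}, then $z:=Q'x$ solves~\eqref{eq:z} with $C_i:=Q'A_iQ$, and $V(x)=|z|^2$.

(b)~Let $C_1,\dots,C_r$ be arbitrary and let $M>0$. For large $k$,
\[
A_i:=QM^{1/2}C_iM^{-1/2}Q'-kP
\]
are consensus matrices, $z:=e^{kt}M^{-1/2}Q'x$ solves~\eqref{eq:z}, and $V(x(T))=e^{-2kT}z'(T)Mz(T)$.
\end{Proposition}

\begin{IEEEproof}
Part (a) follows from $A_i=A_iP=A_iQQ'$. In (b), $A_i1_n=0$, and the term $-kP$ adds $k/n$ to every off-diagonal entry. The remaining claims follow by substitution.
\end{IEEEproof}

\subsection{Maximum principle}

From here until Section~\ref{sec:four}, $n=3$. If $z(0)=0$ then all controls are optimal, so assume that $z(0)\neq0$. Write $z=|z|\omega(\theta)$, where $\omega(\theta):=[\cos\theta\ \ \sin\theta]'$ and $\theta:[0,T]\to\R$ is continuous. Define
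\[
f_i(\theta):=\det[\omega\ \ C_i\omega],\qquad g_i(\theta):=s\,\omega'C_i\omega .
\]
These are quadratic forms in $\omega$. Such a form is $\pi$-periodic in $\theta$. Unless it vanishes identically, it has at most two zeros per period, counted with multiplicity.

Taking logarithms shows that minimizing $s\,z'(T)Mz(T)$ is the same as minimizing
\begin{equation}\label{eq:cost}
\int_0^T\sum_iu_ig_i(\theta)\,dt+\ell(\theta(T)),\quad\text{where } \dot\theta=\sum_iu_if_i(\theta),
\end{equation}
and $\ell:=\frac s2\log(\omega'M\omega)$. We take $M=I$, and so $\ell=0$, everywhere except in the proof of Thm.~\ref{thm:sharp}(b).

Let $u^*$ be optimal, with trajectory $\theta$, and put $H_i(\theta,p):=g_i(\theta)+pf_i(\theta)$. The problem is autonomous and has a free endpoint. The Pontryagin maximum principle (see, e.g.,~\cite{Liberzon}) therefore gives a Lipschitz function $p$ and a constant $h$ such that
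\begin{align}
&\dot p=-\sum_iu_i^*\partial_\theta H_i(\theta,p),\quad p(T)=\frac{d\ell}{d\theta}(\theta(T)),\label{eq:adj}\\
&\min_iH_i(\theta(t),p(t))=h\quad\text{for all }t\in[0,T].\label{eq:h}
\end{align}
Call mode $i$ \emph{active} at time $t$ if it attains this minimum. The principle also states that, for almost all $t$, $u_i^*(t)=0$ for every inactive $i$. For $i\neq j$ let
\begin{align}
q_{ij}&:=(g_i-h)f_j-(g_j-h)f_i\nonumber\\
&\phantom{:}=s\det[C_i\omega\ \ C_j\omega]+h(f_i-f_j).\label{eq:q}
\end{align}
This is again a quadratic form in $\omega$. For every $p$,
\begin{equation}\label{eq:qH}
q_{ij}=(H_i-h)f_j-(H_j-h)f_i,
\end{equation}
so $i$ and $j$ can be active together only at a zero of $q_{ij}$.

\begin{Definition}
An angle $\bar\theta$ is a \emph{station} if some $v\in\Delta$ satisfies
\begin{equation}\label{eq:station}
\sum_iv_if_i(\bar\theta)=0,\qquad\sum_iv_ig_i(\bar\theta)=h.
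\end{equation}
\end{Definition}

Thus one can wait at a station at running cost $h$. The set of stations is $\pi$-periodic.

Let $E$ consist of the zeros of all the $f_i$ and $q_{ij}$, together with $\theta(0)+\pi\Z$ and $\theta(T)+\pi\Z$. The components of $\R\setminus E$ are called \emph{cells}. Let $\psi_i(\theta)\in(-\pi,\pi)$ be the argument of the planar vector $(g_i(\theta)-h,f_i(\theta))$. It is defined and continuous wherever $f_i\neq0$ or $g_i>h$, and in particular on every cell.

\begin{Lemma}\label{lem:walk}
Suppose that no $f_i$ and no $q_{ij}$ vanishes identically. Then $[0,T]$ splits into finitely many intervals of two kinds.
\begin{enumerate}
\item \emph{Crossings}, on which $\theta$ moves from one end of a cell to the other under a single mode $i$, with $f_i\neq0$ on the closed cell. Throughout the cell, $\psi_i$ is strictly the largest of $\psi_1,\dots,\psi_r$ if $\theta$ increases, and strictly the smallest if $\theta$ decreases.
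\item \emph{Pauses}, that is, maximal intervals of positive length on which $\theta$ is constant. The running cost on a pause is $h$.
\end{enumerate}
Pauses and changes of direction occur only at stations. At every station visited by $\theta$, some pair value satisfies~\eqref{eq:station}.
\end{Lemma}

\begin{IEEEproof}
The set $E$ is finite modulo $\pi$. On a component of $\{t:\theta(t)\notin E\}$ exactly one mode is active at each time, and by continuity it is always the same mode $i$. Hence $\dot\theta=f_i(\theta)\neq0$ there, and $\theta$ crosses a whole cell. By uniqueness of solutions, $f_i\neq0$ also at the two ends. The duration of a crossing is bounded below, so there are finitely many crossings. On the remaining intervals $\theta$ lies in the discrete set $E$, and so it is constant.

During a crossing with mode $i$, the vectors $(g_j-h,f_j)$, $j\neq i$, lie in the open half-plane $\{(\xi_1,\xi_2):\xi_1+p\xi_2>0\}$. This half-plane contains $(1,0)$, and $(g_i-h,f_i)$ lies on its boundary. Its arguments therefore fill $(\psi_i-\pi,\psi_i)$ if $f_i>0$, and $(\psi_i,\psi_i+\pi)$ if $f_i<0$. This proves the claim on the $\psi_j$.

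At almost every time of a pause, $\sum_iu_i^*f_i=0$ and $\sum_iu_i^*H_i=h$, which gives~\eqref{eq:station}. At a change of direction without a pause, two modes with $f_if_j<0$ are active together, and a mixture of them satisfies~\eqref{eq:station}. Finally, if $v$ satisfies~\eqref{eq:station} at $\theta(t)$, then $\sum_iv_iH_i=h$, so all the modes in the support of $v$ are active. They include one with $f_i=0$ or two with $f_if_j<0$, and this yields a pair value.
\end{IEEEproof}

\begin{Lemma}\label{lem:double}
Suppose that during a pause at $\bar\theta$ the set of active modes is always $\{i,j\}$, $i\neq j$, and that $f_i(\bar\theta)\neq0$. Then $q_{ij}$ and its derivative vanish at $\bar\theta$.
\end{Lemma}

\begin{IEEEproof}
Since $H_i=h$ and $f_i(\bar\theta)\neq0$, $p$ is constant on the pause. By~\eqref{eq:cost} and~\eqref{eq:adj}, the nonzero vector $(u_i^*,u_j^*)$ is orthogonal to both $(f_i,f_j)$ and $(\partial_\theta H_i,\partial_\theta H_j)$. Hence $f_j\partial_\theta H_i-f_i\partial_\theta H_j=0$. By~\eqref{eq:qH}, this expression is the derivative of $q_{ij}$ at $\bar\theta$, and $q_{ij}(\bar\theta)=0$.
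\end{IEEEproof}

\subsection{Geometric considerations}

In this subsection we impose a condition that will be removed later:
\begin{itemize}
\item[(G)] for all $i\neq j$, the forms $f_i$, $f_j$ and $\det[C_i\omega\ \ C_j\omega]$ are linearly independent.
\end{itemize}
By~\eqref{eq:q}, no $q_{ij}$ then vanishes identically, whatever the value of $h$, so Lemma~\ref{lem:walk} applies. Also, $f_i$ and $f_j$ have no common zero. Indeed, all three forms would vanish at such a zero, although they span the space of quadratic forms.

The reflection $z_2\mapsto-z_2$ reverses the direction of motion. We may therefore assume that the first crossing, if there is one, is increasing.

\begin{Lemma}\label{lem:turn}
Suppose that $\theta$ changes direction, for the first time at the angle $\theta^*$. Then it does so only once, it pauses nowhere except possibly at $\theta^*$, it visits no other station, and $\theta([0,T])\subset(\theta^*-\pi,\theta^*]$.
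\end{Lemma}

\begin{IEEEproof}
Let $[t_1,t_2]$, $t_1\leq t_2$, be the time spent at $\theta^*$ during this change of direction. We claim that $\theta(t_0)$ is not a station for any $t_0\notin[t_1,t_2]$. Suppose that it is. The cell just below $\theta^*$ is crossed upward with some mode $i$, and then downward. Choose $t_-<t_1$ and $t_+>t_2$ within these two crossings such that $\theta(t_-)=\theta(t_+)$ and $t_0\notin[t_-,t_+]$. Let $p_\uparrow(\theta)$ and $p_\downarrow(\theta)$ be the values of $p$ on the two crossings. Mode $i$ is inactive on the way down, so $H_i(\theta,p_\downarrow)>h=H_i(\theta,p_\uparrow)$. Since $f_i>0$, we get $p_\downarrow>p_\uparrow$. The running cost equals $h-p\dot\theta$, so its integral over $[t_-,t_+]$ is
\[
h(t_+-t_-)+\int_{\theta(t_-)}^{\theta^*}(p_\downarrow-p_\uparrow)\,d\theta>h(t_+-t_-).
\]
Delete $[t_-,t_+]$, and instead wait at $\theta(t_0)$ for $t_+-t_-$ units of time. This preserves $T$ and $\theta(T)$ and lowers the cost, a contradiction.

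The lemma follows from the claim, because pauses and changes of direction occur only at stations, and $\theta^*-\pi$ is a station.
\end{IEEEproof}

\begin{Lemma}\label{lem:alt}
Let $i\neq j$, and let $\theta_1<\theta_2<\theta_3<\theta_4<\theta_1+\pi$ belong to $\theta([0,T])\setminus E$. Then the signs of $\psi_i-\psi_j$ at these four angles do not alternate.
\end{Lemma}

\begin{IEEEproof}
By~\eqref{eq:h}, at every visited angle $f_l=0$ implies $g_l\geq h$. Replace $h$ by $h-\eta$, $\eta>0$, in the definitions of $\psi_i$, $\psi_j$ and $q_{ij}$. The new $\psi_i$ and $\psi_j$ are continuous on all of $\theta([0,T])$. If the signs alternate, they still do so for small $\eta$. The new $\psi_i-\psi_j$, and hence the new $q_{ij}$, then has three zeros in $(\theta_1,\theta_4)$. This is impossible, since by (G) this form does not vanish identically.
\end{IEEEproof}

Consider a sequence of consecutive crossings in one direction. Its \emph{word} is the list of their modes in the order of increasing angle, with equal neighbors merged. If the crossings cover an angle of at most $\pi$, then by Lemmas~\ref{lem:walk} and~\ref{lem:alt} the word has no subsequence $i\,j\,i\,j$ with $i\neq j$. We need the following classical bound~\cite{DS,SA}:
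\begin{itemize}
\item[(DS)] such a word on $m$ letters has length at most $2m-1$, and at most $2m-2$ if its first and last letters differ.
\end{itemize}
(Split the word at the occurrences of its first letter. The resulting blocks have disjoint alphabets, and induction gives both bounds.)

Suppose now that $\theta$ changes direction at $\theta^*$. Let $W^+$ and $W^-$ be the words of the increasing and the decreasing parts, with lengths $|W^\pm|$. Let $\chi:=1$ if there is a pause at $\theta^*$, and $\chi:=0$ otherwise.

\begin{Lemma}\label{lem:count}
The number $N:=|W^+|+|W^-|+\chi$ is at most $4r-5$.
\end{Lemma}

\begin{IEEEproof}
\emph{Step 1: counting zeros.} The forms $q_{ij}$, $i<j$, have altogether at most $r(r-1)$ zeros in $(\theta^*-\pi,\theta^*]$, counted with multiplicity. We show that at least $1+\chi$ of them lie at $\theta^*$.

Let $i$ and $j$ be the modes with which $\theta$ enters and leaves $\theta^*$, so $f_i(\theta^*)>0>f_j(\theta^*)$. If $\chi=0$, they are active together and $q_{ij}(\theta^*)=0$. Let $\chi=1$. Consider the modes that are active at some time of the closed pause, and join two of them by an edge if they are active at a common time. This graph is connected, since the sets of times at which the individual modes are active are closed and cover an interval. If it has at least three vertices, then it has two edges, and two of the forms vanish at $\theta^*$. Otherwise its only vertices are $i$ and $j$. Then $\dot\theta=0$ forces $u_i^*,u_j^*>0$, so both modes are active throughout, and Lemma~\ref{lem:double} gives a double zero.

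A change between two letters $k$ and $l$ inside a word occurs at a zero of $q_{kl}$ in $(\theta^*-\pi,\theta^*)$. At this zero $f_k$ and $f_l$ are positive for $W^+$ and negative for $W^-$, so no zero is used twice. Hence
\[
N-1=(|W^+|-1)+(|W^-|-1)+(1+\chi)\leq r(r-1).
\]
This proves the lemma for $r=2$ and $r=3$.

\emph{Step 2: common letters.} Suppose that a letter $c$ occurs in $W^-$ and occurs twice in $W^+$. We claim that these two occurrences are the first and the last letters of $W^+$. If not, $W^+$ has a subsequence $d\,c\,e\,c$ or $c\,e\,c\,d$, with $d,e\neq c$. The two cases are symmetric, so consider the first. Choose angles $\theta_1<\dots<\theta_4$ in the corresponding cells, and an angle $\hat\theta$ in a cell that is crossed downward with mode $c$. The signs of $\psi_e-\psi_c$ at $\theta_2,\theta_3,\theta_4$ are $-,+,-$, and its sign at $\hat\theta$ is $+$. By Lemma~\ref{lem:alt}, $\hat\theta\in(\theta_2,\theta_4)$. But then the signs of $\psi_d-\psi_c$ at $\theta_1,\theta_2,\hat\theta,\theta_4$ alternate, a contradiction.

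The same holds with the two words interchanged. In particular, if a word has $m$ distinct letters, and all of them occur in the other word, then its length is at most $m+1$.

\emph{Step 3: the case $r\geq4$.} If neither word contains all $r$ letters, then (DS) gives $N\leq2(2r-3)+1=4r-5$. If both do, then Step~2 gives $N\leq2(r+1)+1\leq4r-5$. If exactly one does, then the lengths are at most $2r-1$ and $r$, so $N\leq3r$. This suffices for $r\geq5$.

It remains to exclude $r=4$ and $N=12$. In this case $\chi=1$, one word has the form $a\,b\,c\,a$, and the other has length seven. Let $d$ be the fourth letter. By Step~2, the longer word is $d\,a_1d\,a_2d\,a_3d$ or $a_1d\,a_2d\,a_3d\,a_1$, where $\{a_1,a_2,a_3\}=\{a,b,c\}$. Thus each of
\[
\psi_d-\psi_a,\ \ \psi_d-\psi_b,\ \ \psi_d-\psi_c,\ \ \psi_a-\psi_b,\ \ \psi_a-\psi_c
\]
changes sign twice, and $\psi_b-\psi_c$ changes sign at least once. These functions are continuous on $\theta([0,T])\setminus\{\theta^*\}$. Indeed, this interval contains no station, so there $f_l=0$ implies $g_l>h$. We obtain $11$ zeros of the forms $q_{ij}$ below $\theta^*$, and Step~1 gives two more at $\theta^*$. This exceeds $r(r-1)=12$.
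\end{IEEEproof}

\subsection{The case $n=3$}

\subsubsection{Nice optimality}
We can now answer Question~\ref{q:r}.

\begin{Theorem}\label{thm:main}
Let $n=3$ and $r\geq2$. For any consensus matrices $A_1,\dots,A_r$, any $x_0\in\R^3$ and any $T>0$, each of Problems~\ref{p:min} and~\ref{p:max} has an optimal control in
\[
\RR_{2r-2}\cup\FF_{4r-5}.
\]
If $r=2$, there is an optimal control in $\PP_2\cup\BSB$. If all the $A_i$ are symmetric, there is one in $\FF_{4r-5}$.
\end{Theorem}

\begin{Remark}
Members of $\PP_2$ are periodic after three switches in the sense of~\cite{RMB}, and members of $\BSB$ have at most two discontinuities. So for $r=2$ we recover~\cite[Thm.~4]{RMB}, without the final bang arc that appears in both of its alternatives.~\qed
\end{Remark}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
We use Prop.~\ref{prop:red}(a). Fix $\Lambda>\max_i\|C_i\|$, so that $|\dot\theta|\leq\Lambda$. In Steps 1--3 we assume (G) and start from an arbitrary optimal control.

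\emph{Step 1: general $r$.} Suppose that $\theta$ changes direction. On the pause, if there is one, replace the control by a constant pair value satisfying~\eqref{eq:station}. The cost is unchanged, and by Lemmas~\ref{lem:turn} and~\ref{lem:count} the new control is in $\FF_{4r-5}$.

Suppose that $\theta$ is monotone. All pauses have running cost $h$, so we may merge them into any one of them, and use a constant pair value there. If there are no crossings, we are done. Otherwise, let $\tilde u$ be the bang-bang control that remains when the pause is deleted. By Lemma~\ref{lem:walk}, the mode and the duration of a crossing depend only on the cell modulo $\pi$. If $\theta$ sweeps an angle of at least $\pi$, then $\tilde u$ is periodic, and one period consists of the crossings of the first half-turn. If $\theta$ sweeps less than $\pi$, prolong the last arc of $\tilde u$ until the total length is $T$, and repeat with period $T$. In both cases (DS) applies to the word of one period. Its length is at most $2r-2$, or else it is $2r-1$ and the first and last arcs merge under repetition. So $\tilde u\in\PP_{2r-2}$, with a period in
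\begin{equation}\label{eq:period}
[\min\{T,\pi/\Lambda\},\,T],
\end{equation}
and we have an optimal control in $\RR_{2r-2}$.

\emph{Step 2: $r=2$.} If $\theta$ changes direction, the control from Step~1 has at most three arcs, with the pause (if any) in the middle. So it is in $\BSB$. If $\theta$ is monotone without pauses, the control is in $\PP_2$.

Suppose that $\theta$ is nondecreasing and pauses at $\bar\theta$. By~\eqref{eq:station}, $q_{12}=0$ and $f_1f_2\leq0$ at every station. The mode can change from one crossing to the next only where $f_1,f_2>0$. Such an angle is not a station, so there is no pause there, and hence $q_{12}=0$ there. Since $\bar\theta$ already accounts for one zero of $q_{12}$, there is at most one such angle modulo $\pi$. By periodicity, all changes of mode then go from the same mode to the other one, so there is at most one change. If $\bar\theta$ is a double zero, there is none.

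Since $f_1$ and $f_2$ have no common zero, $u^*$ is constant on each pause. If its value is not $e^1$ or $e^2$, both modes are active throughout the pause. The same is true for a bang pause that lies between two crossings. Indeed, both crossings use the other mode, so $p$ takes the same value at the two ends of the pause. As $p$ solves a scalar autonomous equation there, it is constant. In either case Lemma~\ref{lem:double} gives a double zero, all crossings use one mode, and merging the pauses yields a control in $\BSB$. In the remaining case every pause is a bang arc at an end of $[0,T]$. Merging the pauses into one of them leaves at most three bang arcs, and the control is again in $\BSB$.

\emph{Step 3: symmetric matrices.} Now the $C_i$ are symmetric, so $dg_i/d\theta=2sf_i$. Let $\gamma:=\min_{i,\theta}g_i(\theta)$ be attained by mode $i$ at $\bar\theta$. Then $f_i(\bar\theta)=0$, so one can stay at any point of $\bar\theta+\pi\Z$ at the least possible running cost. Once an optimal $\theta$ reaches such a point, it must therefore remain in the discrete set $\{\min_jg_j=\gamma\}$, and so it stops. Hence a monotone $\theta$ sweeps an angle of at most $\pi$, and $\tilde u$ has at most $2r-1$ arcs. Inserting the pause gives at most $2r+1$ arcs, and $2r+1\leq4r-5$ for $r\geq3$. For $r=2$, either there is no pause or Step~2 gives a control in $\BSB\subseteq\FF_3$.

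\emph{Step 4: removing (G).} For each pair $i\neq j$, (G) says that a certain polynomial in the entries of $C_i$ and $C_j$ is nonzero. For the symmetric pair
$\left[\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right]$,
$\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$
the three forms are $-\sin2\theta$, $\cos2\theta$ and $1$. So (G) holds on a dense set of $r$-tuples, and also on a dense set of symmetric $r$-tuples.

Choose tuples that satisfy (G), have norms less than $\Lambda$, and converge to $(C_1,\dots,C_r)$. Take them symmetric if the $C_i$ are. Let $u^k$ be the optimal controls found above for the $k$th tuple and the given $z(0)$. With the period restricted to~\eqref{eq:period}, each class in Definition~\ref{def:classes} is compact in $L^1$. Indeed, it involves finitely many lists of modes. For each list, the control depends continuously on the durations (zero allowed), the phase, the insertion time and the pair value, and these range over a compact set. So a subsequence of $u^k$ converges in $L^1$ to a control $u$ in the required class. The state $z(T)$ is jointly continuous in the matrices and the control. Passing to the limit in the comparison of $u^k$ with any fixed control shows that $u$ is optimal.
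\end{IEEEproof}

\subsubsection{Sharpness}
The next result shows that neither constant in Thm.~\ref{thm:main} can be lowered, and that the arc with a pair value is needed.

\begin{Theorem}\label{thm:sharp}
Let $n=3$ and $r\geq2$, and consider Problem~\ref{p:min}.

(a)~There are consensus matrices and an $x_0$ such that, for every $N$ and all sufficiently large $T$, no optimal control belongs to $\RR_{2r-3}\cup\FF_N$.

(b)~There are consensus matrices and an $x_0$ such that, for all sufficiently large $T$, every optimal control has exactly $4r-5$ arcs, one of which is not a bang arc. If $r\geq3$, none of these controls belongs to $\RR_{2r-2}$.
\end{Theorem}

\begin{IEEEproof}
By Prop.~\ref{prop:red}(b), we may choose the $C_i$, $M$ and $z(0)$ freely. Let $J:=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$.

(a) Put $\beta:=\pi/(2r-2)$. For $i<r$, let $S_i$ be the symmetric matrix with
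\[
\omega'S_i\omega=G_i(\theta):=\cos\beta-\cos(2\theta-4i\beta).
\]
Take $C_i:=J+\varepsilon S_i$ for $i<r$, $C_r:=J$, $M:=I$, and any $z(0)\neq0$, where $0<\varepsilon\leq1/2$. Then $|g_i|\leq2\varepsilon$ and $|f_i-1|\leq\varepsilon$. Since $p(T)=0$, \eqref{eq:h} gives $|h|\leq2\varepsilon$, and then $|p|\leq8\varepsilon$ on $[0,T]$. For $i<r$,
\[
H_i-H_r=\varepsilon\big(G_i+p\sin(2\theta-4i\beta)\big).
\]
So mode $i<r$ can be active only in $D_i:=\{G_i\leq8\varepsilon\}$, and mode $r$ is inactive wherever some $G_i<-8\varepsilon$. Fix $\varepsilon$ so small that the sets $D_i$ are pairwise disjoint and do not cover $\R$, and that $\min G_i<-8\varepsilon$. Then each of the $r$ modes is the only active one on some $\pi$-periodic nonempty open set of angles. Since $\dot\theta\geq1/2$, every time interval of length $3\pi$ contains a bang piece of every mode. In particular, $\FF_N$ is excluded for large $T$.

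Suppose that an optimal control is in $\RR_{2r-3}$. The inserted interval is shorter than $3\pi$. For large $T$, the part on one side of it contains all the modes and more than a full period. Bang arcs of two different modes $i,j<r$ are never adjacent, since $D_i\cap D_j=\emptyset$. So a period contains at least $r-1$ arcs with modes less than $r$, each followed by an arc of mode $r$. This requires $2r-2$ arcs, a contradiction.

(b) Fix $\mu\in(0,1/10)$ such that
\begin{equation}\label{eq:mu}
2\mu<\frac23\int_{\pi/16}^{\pi/8}\sin^2\theta\,d\theta .
\end{equation}
Take $\theta(0):=-\mu$, $M:=\left[\begin{smallmatrix}1&\mu\\\mu&1\end{smallmatrix}\right]$, and
\begin{gather*}
C_1:=\begin{bmatrix}0&-1\\1&1\end{bmatrix},\qquad
C_2:=\begin{bmatrix}0&1\\-1&1\end{bmatrix},\\
C_l:=\varepsilon\begin{bmatrix}1&w_l\\w_l&w_l^2+3/16\end{bmatrix},\quad l=3,\dots,r,
\end{gather*}
where $w_l:=l+\cot\mu$, and $\varepsilon>0$ is so small that $\|C_l\|\leq1/2$. Then $\ell=\frac12\log(1+\mu\sin2\theta)$,
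\begin{gather*}
g_1=g_2=\sin^2\theta,\\
f_1=1+\tfrac12\sin2\theta,\qquad f_2=-1+\tfrac12\sin2\theta,
\end{gather*}
and for $l\geq3$ we have $g_l>0$ and $f_2\leq f_l\leq f_1$. Expanding the determinants gives
\begin{align*}
g_lf_1-g_1f_l&=\varepsilon\sin^2\theta\big((\cot\theta+w_l+\tfrac12)^2-\tfrac1{16}\big),\\
g_2f_l-g_lf_2&=\varepsilon\sin^2\theta\big((\cot\theta+w_l-\tfrac12)^2-\tfrac1{16}\big).
\end{align*}
Within $(-\pi/2,\pi/2)$, these are negative exactly on open intervals $I_l^+$ and $I_l^-$, respectively. The closures of $I_3^+,\dots,I_r^+$ are pairwise disjoint and lie in $(-\mu,0)$, in this order. The same holds for $I_3^-,\dots,I_r^-$.

We first confine the optimal trajectory. Moving to $0$ with mode $1$ and waiting there with the value $(e^1+e^2)/2$ costs at most $2\mu^3$. Since $\ell\geq-\mu$, the integral in~\eqref{eq:cost} is at most $2\mu$ for an optimal control. For $\pi/16\leq|\theta|\leq\pi/8$ the two expressions above are positive and $|f_1|,|f_2|\leq3/2$, so $g_i\geq\frac23|f_i|\sin^2\theta$ for all $i$. By~\eqref{eq:mu}, $|\theta|<\pi/8$ on $[0,T]$.

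Next we show that $\theta$ pauses at $0$. Choose $\delta\in(0,1/8)$ such that $g_i\geq\sin^2\theta$ for all $i$ and all $|\theta|\leq\delta$. The running cost is bounded away from zero for $\delta/2\leq|\theta|\leq\pi/8$, and $|\dot\theta|\leq3/2$. So for large $T$ there is a time interval of length one on which $|\theta|\leq\delta$. On this interval, let $\tilde\theta$ be the trajectory with the same endpoints that goes to $0$ with mode $1$ or $2$, waits there, and leaves with mode $1$ or $2$. It waits for at least half a unit of time. Since $f_2\leq\dot\theta\leq f_1$, scalar comparison gives $|\tilde\theta|\leq|\theta|$. The running cost of $\tilde\theta$ is $\sin^2\tilde\theta$, and that of $\theta$ is at least $\sin^2\theta$. By optimality, $\theta$ also waits at $0$, at zero cost. Hence $h=0$.

The $C_i$ are invertible, pairwise non-proportional, and not multiples of $I$. So no $f_i$ and no $q_{ij}=\det[C_i\omega\ \ C_j\omega]$ vanishes identically, and Lemma~\ref{lem:walk} applies. The only station in $(-\pi/8,\pi/8)$ is $0$. By~\eqref{eq:adj}, $p(T)\geq\mu/2$. The inequality $H_2\geq0$ at time $T$ gives $\sin^2\theta(T)\geq\mu/4$, so $|\theta(T)|>\mu$. A mode that is active at time $T$ has $g_i+pf_i=0$, and so $f_i<0$. We conclude that $\theta$ increases from $-\mu$ to $0$, pauses, and then decreases to $\theta(T)<-\mu$. On the pause, \eqref{eq:station} forces $u^*=(e^1+e^2)/2$.

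On the cells, $\psi_i=\arctan(f_i/g_i)$. By Lemma~\ref{lem:walk}, on the way up the mode is $l$ in $I_l^+$ and $1$ elsewhere. On the way down it is $l$ in $I_l^-$ and $2$ elsewhere. In the order of time, the arcs are
\[
\underbrace{1,3,1,4,\dots,1,r,1}_{2r-3},\ \text{pause},\ \underbrace{2,r,2,\dots,4,2,3,2}_{2r-3}.
\]
There are $4r-5$ of them.

Finally, let $r\geq3$ and suppose that this control is in $\RR_{2r-2}$. The inserted interval must be the pause. Mode $1$ is absent from $2r-3$ consecutive arcs, so a period has exactly $2r-2\geq4$ arcs, and only one of them has mode $1$. This contradicts the initial pattern $1,3,1$.
\end{IEEEproof}

\subsection{The case $n\geq4$}\label{sec:four}

The answer to Question~\ref{q:n} is negative.

\begin{Theorem}\label{thm:chat}
Let $n\geq4$ and $r=2$. For each of Problems~\ref{p:min} and~\ref{p:max} there are consensus matrices $A_1,A_2$ with the following property. For every $T>0$ there is a nonempty open set of $x_0\in\R^n$ for which every optimal control \emph{chatters}: for some $\tau\in(0,T)$, every left neighborhood of $\tau$ contains an interval on which $u^*=e^1$ and an interval on which $u^*=e^2$.
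\end{Theorem}

\begin{IEEEproof}
We use Prop.~\ref{prop:red}(b) with $M=I$. It is enough to treat $z\in\R^3$, since padding the $C_i$ with zeros only adds a constant to $|z(T)|^2$. Write $z=[a\ \ b\ \ c]'$ and $w:=u_1-u_2\in[-1,1]$, and choose $C_1,C_2$ so that~\eqref{eq:z} is
\begin{equation}\label{eq:abc}
\dot a=swb,\qquad\dot b=wa-c,\qquad\dot c=b-c.
\end{equation}
The derivative of $sa^2-b^2-c^2$ is $2c^2$. Hence $s|z(T)|^2$ differs by a constant from four times
\begin{equation}\label{eq:K}
\frac12\int_0^Tc^2\,dt+\frac{1+s}4\big(b^2(T)+c^2(T)\big),
\end{equation}
and this is the cost to be minimized. Every point of the \emph{axis} $\{b=c=0\}$ is an equilibrium for $w=0$. Let $\rho(z):=\max\{|b|,|c|^{1/2}\}$.

\emph{Step 1: two estimates.} There are a neighborhood $O\subset\{a>0\}$ of $[1\ \ 0\ \ 0]'$ and constants $0<\gamma<\Gamma$ such that, for every initial state $[a_0\ \ b_0\ \ c_0]'\in O$ with $\rho$ its value of $\rho(\cdot)$:
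\begin{itemize}
\item[(i)] some control reaches the axis at time $20\rho$, with $\frac12\int_0^{20\rho}c^2dt\leq\Gamma\rho^5$;
\item[(ii)] every control gives $\frac12\int_0^\rho c^2dt\geq\gamma\rho^5$.
\end{itemize}
We may assume that $\rho>0$. For (i), let $c(t)$ be the cubic polynomial with $c(0)=c_0$, $\dot c(0)=b_0-c_0$, and $c=\dot c=0$ at $t=20\rho$. On $[0,20\rho]$,
\[
|\ddot c|\leq\frac{6\rho^2}{(20\rho)^2}+\frac{4\cdot2\rho}{20\rho}<\frac12,
\]
so $|\dot c|\leq10\rho$ and $|c|\leq100\rho^2$. Define $b:=\dot c+c$,
\[
a(t):=\Big(a_0^2+2s\int_0^tb\,(\dot b+c)\Big)^{1/2},\qquad w:=\frac{\ddot c+\dot c+c}a .
\]
These functions solve~\eqref{eq:abc}. If $O$ is small, then $a$ stays near $1$ and $|w|\leq1$. This proves (i).

For (ii), if $O$ is small then $|\ddot c|\leq3$ on $[0,\rho]$ for every control. The function $y(\xi):=c(\rho\xi)/\rho^2$, $\xi\in[0,1]$, then satisfies
\[
|\ddot y|\leq3,\qquad\tfrac12\leq\max\{|y(0)|,|\dot y(0)|\}\leq2.
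\]
Such functions form a compact subset of $C^1[0,1]$ that does not contain zero. So $\int_0^1y^2d\xi$ is bounded below by a positive constant, which proves (ii).

\emph{Step 2: the axis is reached before time $T$.} Shrink $O$ so that $20\rho\leq T/2$ on $O$. Choose $\delta\in(0,T/2]$ and a neighborhood $O_0$ of $[1\ \ 0\ \ 0]'$ such that all trajectories starting in $O_0$ stay in $O$ on $[0,\delta]$. Consider an optimal trajectory starting in $O_0$. Write $\rho(t):=\rho(z(t))$, and let $K(t)\geq0$ be the cost~\eqref{eq:K} with the integral taken over $[t,T]$. The tail of an optimal control is optimal, so (i) and (ii) give, for $t\leq\delta$,
\begin{equation}\label{eq:sandwich}
\gamma\rho^5(t)\leq K(t)-K(t+\rho(t))\leq K(t)\leq\Gamma\rho^5(t).
\end{equation}
Put $t_0:=0$ and $t_{j+1}:=t_j+\rho(t_j)$. As long as $t_j\leq\delta$, we have $K(t_{j+1})\leq(1-\gamma/\Gamma)K(t_j)$, and hence
\[
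\rho(t_j)\leq(\Gamma/\gamma)^{1/5}(1-\gamma/\Gamma)^{j/5}\rho(0).
\]
Restrict $z(0)\in O_0$ to the nonempty open set where $\rho(0)>0$ and the sum of the right-hand sides over $j\geq0$ is less than $\delta$. By induction, $t_j<\delta$ for all $j$, and $\rho(t_j)\to0$. So the trajectory meets the axis, for the first time at some $\tau\in(0,\delta]$. By~\eqref{eq:sandwich}, $K(\tau)=0$. Thus $c=0$, and hence $b=0$, on $[\tau,T]$.

\emph{Step 3: the switching function.} The maximum principle for~\eqref{eq:abc} and~\eqref{eq:K} gives an adjoint $\lambda$ with
\begin{gather*}
\dot\lambda_1=-w\lambda_2,\qquad\dot\lambda_2=-sw\lambda_1-\lambda_3,\\
\dot\lambda_3=-c+\lambda_2+\lambda_3 .
\end{gather*}
Here $\lambda(T)=0$, because $b(T)=c(T)=0$, and so $\lambda=0$ on $[\tau,T]$. Moreover, $w=-\sign m$ almost everywhere on $\{m\neq0\}$, where $m:=sb\lambda_1+a\lambda_2$. Differentiation gives $\dot m=-sc\lambda_1-a\lambda_3$ and, almost everywhere on $[0,\tau]$,
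\[
\ddot m=(a+2s\lambda_1)c-m+\dot m+\frac{sw}a\,(cm+b\dot m).
\]
Let $L:=(\tau-\eta,\tau)\subset(0,\tau)$ be so short that $a+2s\lambda_1>0$ on $L$. The derivative of an absolutely continuous function vanishes almost everywhere on the zero set of the function. So at almost every zero of $m$ in $L$ we obtain, successively, $\dot m=0$, $\ddot m=0$, $c=0$, $\dot c=0$ and $b=0$. The axis is not met before $\tau$, so the zeros of $m$ in $L$ form a null set.

Suppose that $m$ does not take both signs in $L$. Then $w$ is a constant $w_0\in\{-1,1\}$ on $L$, and $w_0m<0$ almost everywhere on $L$. As in~\cite{RBSS}, a Taylor expansion at $\tau$ rules this out. With $\xi:=t-\tau$ and $\alpha:=w_0a(\tau)$, the leading terms of $b$, $c$, $\lambda_3$ and $\lambda_2$ are
\[
\alpha\xi,\qquad\alpha\xi^2/2,\qquad-\alpha\xi^3/6,\qquad\alpha\xi^4/24,
\]
and $\lambda_1=O(|\xi|^5)$. Hence $w_0m=a^2(\tau)\xi^4/24+O(|\xi|^5)$ is positive just before $\tau$, a contradiction. So the continuous function $m$ takes both signs in every left neighborhood of $\tau$.
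\end{IEEEproof}

\begin{Example}
Let $n=4$ and $s=1$. In Prop.~\ref{prop:red}(b) take $k=5$, and let the columns of $2Q$ be $[1\ \ 1\ \ {-1}\ \ {-1}]'$, $[1\ \ {-1}\ \ 1\ \ {-1}]'$ and $[1\ \ {-1}\ \ {-1}\ \ 1]'$. Then~\eqref{eq:abc} corresponds to
\begin{align*}
A_1&=\frac12\begin{bmatrix}-7&3&4&0\\3&-9&2&4\\2&4&-9&3\\2&2&3&-7\end{bmatrix},\\
A_2&=\frac12\begin{bmatrix}-9&3&4&2\\3&-7&0&4\\2&2&-7&3\\4&2&3&-9\end{bmatrix}.
\end{align*}
Fix $T>0$. If $x_0$ is close enough to $\bar x:=\frac12[1\ \ 1\ \ {-1}\ \ {-1}]'$ and is not in the span of $\bar x$ and $1_4$, then every optimal control for Problem~\ref{p:min} chatters.~\qed
\end{Example}

\begin{Corollary}
Fix $n\geq2$ and $r\geq2$. Problem~\ref{p:min} has a piecewise constant optimal control for all consensus matrices, all $x_0$ and all $T$ if and only if $n\leq3$. The same holds for Problem~\ref{p:max}.
\end{Corollary}

\begin{IEEEproof}
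For $n=2$ the system~\eqref{eq:z} is scalar and a constant control is optimal, as noted in~\cite{RMB}. For $n=3$ use Thm.~\ref{thm:main}. For $n\geq4$ use Thm.~\ref{thm:chat}, with $A_3,\dots,A_r$ chosen as convex combinations of $A_1$ and $A_2$. A piecewise constant optimal control for this system would give one for the two-mode system.
\end{IEEEproof}

\section{Discussion}

Whether a nice optimal control is guaranteed depends on the number of agents and not on the number of protocols. With three agents, the direction of the disagreement vector is a single angle, and a pair of protocols is compared through a single quadratic form. These two facts lead to the bounds $2r-2$ and $4r-5$. By~\eqref{eq:period}, the resulting optimal control has $O(r(1+\Lambda T))$ arcs, and for undirected graphs the number of arcs is bounded independently of $T$. With four agents, the terminal disagreement can encode a cost of Fuller's type.

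Several questions remain. We proved sharpness only for Problem~\ref{p:min} and general consensus matrices, so smaller constants may be possible for Problem~\ref{p:max} or for symmetric matrices. Unlike~\cite{MB}, Thm.~\ref{thm:main} concerns optimal controls and does not describe the whole reachable set. Finally, the graphs in Thm.~\ref{thm:chat} are directed and specially chosen. We do not know whether chattering can be forced with undirected graphs, or on an open set of pairs of $4\times4$ consensus matrices.

\end{document}
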